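# Failure of a Filter Algorithm on Strictly Feasible Systems of Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem for the filter SQP algorithm of Fletcher and Leyffer for nonlinear systems rests on a supplementary assumption about the predicted reduction. It is shown that this assumption cannot be removed, even for strictly feasible convex systems with exact, positive definite Hessians. For any $\epsilon>0$ there are two inequalities in two variables on which the iterates approach a cycle of non-stationary points from all but a fraction $\epsilon$ of the starting points in a square. On an open set of problems, which includes that of finding a point in four balls, a single violation of the assumption makes the algorithm jam. The cause is the rule by which constraints are taken out of the objective function. With the acceptance tests unchanged, no rule that sees only the current constraint values and their linearized values is globally convergent. A ratio test that stores one extra vector does make the assumption hold, provided that the subproblems are convex and the Hessians and radii are bounded.

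## 1 Introduction

We are concerned with finding $x\in\mathbb R^n$ such that
$$c_i(x)\le 0,\qquad i=1,2,\dots,m, \tag{1.1}$$
or else a point which gives some evidence that no solution exists. The same task arises in the restoration phase of filter methods for nonlinear programming [2]. Fletcher and Leyffer [3] select a set $J$ of violated constraints, with complement $J^\perp$, and apply a trust region filter SQP method to
$$\mathrm{NFP}(J):\qquad \text{minimize }\sum_{i\in J}c_i(x)^+\quad\text{subject to } c_i(x)\le0,\ i\in J^\perp ,$$
where $t^+=\max(t,0)$. When a QP step overshoots the linearizations of some constraints in $J$, these are transferred to $J^\perp$ and the QP is solved again. This *conforming loop* has no counterpart in the algorithm of Fletcher, Leyffer and Toint [4], on which the analysis is modelled.

Global convergence is proved in [3] under a Supplementary Assumption. It requires that, near a non-stationary point, the loop predicts a sufficient reduction even when the trust region radius is large. The authors point out that they cannot deduce this even if the QPs are convex and solved globally, but they judge that it is very unlikely to fail in practice. We know of no later proof or counterexample. The recent analysis of Kiessling, Leyffer and Vanaret [6], for example, postulates a convergent restoration phase.

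We show that the assumption is indispensable already for smooth convex systems with a strictly feasible point. Such systems have no points of local infeasibility and no failures of the constraint qualification. In all our examples the initial set $J$ consists of the constraints violated at the starting point.

The first two results show that one violation of the assumption is enough. Theorem 1 gives four balls in $\mathbb R^3$ on which the algorithm with exact Hessians jams, however the radii are chosen after the first iteration. The failure is stable under perturbation of the problem and of the starting point. Theorem 2 shows that the mechanism is general when $n\ge3$. If all the constraints are violated and their linearizations are strictly consistent, then any nonzero step that predicts no reduction is fatal on some convex system with one additional constraint. Here the later Hessian approximations may be any positive definite matrices within a prescribed bound on the condition number. We deduce that every *memoryless* rule for choosing the constraints to be transferred fails on some convex system.

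One might therefore hope to repair the algorithm by rejecting such steps. Theorem 3 shows that this is not enough. There the Hessians are exact, every step predicts a positive reduction and achieves it, and the filter is never updated. Yet the iterates approach a non-stationary cycle from an arbitrarily large fraction of the starting points in a square. On the positive side, Theorem 4 shows that one vector of memory in the loop restores the assumption, for convex subproblems with bounded Hessians and radii.

False convergence of Newton-like methods has been exhibited by Powell [7], Wächter and Biegler [8], Byrd, Marazzi and Nocedal [1] and, for convex minimization, Jarre and Toint [5]. Those examples concern line search methods. The behaviour after the first step in Theorems 1 and 2 is the classical jamming of feasible direction methods (Wolfe [10]); the point here is that the conforming loop can turn a filter method into a method of that kind. The ratio test is a standard device in Phase 1 of linear programming (see Wolfe [9]), and we use it only to show that the restriction to memoryless rules is needed.

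Section 2 recalls the algorithm and Section 3 proves the negative results. Section 4 analyses the ratio test, and Section 5 discusses the consequences.

## 2 The Algorithm and its Conforming Loop

At a point $x$ we write $a_i=\nabla c_i(x)$, $\ell_i(d)=c_i(x)+a_i^Td$ and $V(x)=\{i\mid c_i(x)>0\}$. We also define
$$f_J(x)=\sum_{i\in J}c_i(x)^+,\qquad h_J(x)=\sum_{i\in J^\perp}c_i(x)^+ .$$
For a symmetric matrix $B$, the subproblem $QP(x,\rho,J)$ is
$$\text{minimize }\ q_J(d)=\tfrac12d^TBd+\sum_{i\in J}\ell_i(d)\quad\text{subject to }\ \ell_i(d)\le0\ \ (i\in J^\perp),\quad \|d\|_\infty\le\rho .$$
In this paper $B$ is always positive semi-definite and the subproblems are solved exactly.

Iteration $k$ starts from a point $x=x^{(k)}$, a set $J_k\subset V(x)$, a matrix $B=B^{(k)}$ and any radius $\rho\ge\rho_{\min}>0$. The current pair is $(h^{(k)},f^{(k)})=(h_{J_k}(x),f_{J_k}(x))$. The algorithm stops if $x$ is feasible or if $d=0$ solves $QP(x,\rho,J_k)$. If this subproblem is incompatible, the current pair enters the filter and a new point and set are chosen; this never happens in our examples. Otherwise the following loop is executed, starting from $J=J_k$.

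1. Find a solution $d$ of $QP(x,\rho,J)$, and let $S=\{i\in J\mid \ell_i(d)\le0\}$.
2. If $S$ is empty, set $J_+=J$ and exit with the *trial step* $d$.
3. Remove $S$ from $J$ and return to step 1.

Each execution of these steps is called a *pass*. None of our results is affected if indices with $\ell_i(d)=0$ are left out of $S$.

We shall also consider *removal rules* that take out only some nonempty subset of $S$ in step 3. A rule is *memoryless* if this subset is determined by $J$ and the numbers $c_i(x)$ and $\ell_i(d)$, $i\in J$, of the current pass. The rule of [3] is memoryless. So are those that remove the least index, the most negative $\ell_i(d)$, or the least ratio $c_i/(c_i-\ell_i(d))$. Unless otherwise stated, the rule of [3] is used.

The candidate for $J_{k+1}$ is $J_\oplus=J_k\cap V(x+d)$, and the trial pair is
$$(h,f)=\big(h_{J_\oplus}(x+d),f_{J_\oplus}(x+d)\big)=\big(h_{J_k}(x+d),f_{J_k}(x+d)\big).$$
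The predicted and actual reductions are $\Delta q=f^{(k)}-q_{J_+}(d)$ and $\Delta f=f^{(k)}-f$. The step is accepted if
$$h\le\beta h^{(j)}\qquad\text{or}\qquad f+\gamma h\le f^{(j)} \tag{2.1}$$
holds for the current pair and for every pair in the filter, and if also $\Delta f\ge\sigma\Delta q$ whenever $\Delta q>0$. Otherwise $\rho$ is halved and the process, called the *inner iteration*, is repeated. The parameters $0<\gamma<\beta<1$ and $0\le\sigma<1$ are arbitrary but fixed.

An accepted step with $\Delta q>0$ is *f-type*. One with $\Delta q\le0$ is *h-type*, and in that case $(h^{(k)},f^{(k)})$ enters the filter and any pairs that it dominates are deleted. Note that a trial pair with $h=0$ always satisfies (2.1), as well as any upper bound imposed on $h$.

The **Standard Assumptions** of [3] are that all sampled points lie in a compact set, near which the $c_i$ are twice continuously differentiable, and that $\|B^{(k)}\|_2\le 2M$ for some $M$. Let $x^\circ$ be an infeasible point that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) for $\mathrm{NFP}(V(x^\circ))$ and is not a Kuhn–Tucker (KT) point of that problem. Lemma 5 of [3] provides a neighbourhood of $x^\circ$ and constants $\varepsilon,\mu,\kappa>0$ such that
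$$\Delta q\ge\tfrac13\rho\varepsilon \tag{2.2}$$
if $x$ is in the neighbourhood, $V(x^\circ)\subset J_k$, and $\mu h_{V(x^\circ)}(x)\le\rho\le\kappa$. The **Supplementary Assumption** is that (2.2) also holds for the radii $\rho>\kappa$ that are tried.

Under both sets of assumptions, Theorem 1 of [3] asserts that there is a final iterate or an accumulation point $x^*$ which is feasible, or is a KT point of $\mathrm{NFP}(V(x^*))$, or fails to satisfy MFCQ.

## 3 Proofs of Non-convergence

We call (1.1) a *Slater system* if the $c_i$ are convex and twice continuously differentiable on $\mathbb R^n$, and are all negative at some point $z$. Throughout this section we take $J_1=V(x^{(1)})$, as [3] allows, so that $h^{(1)}=0$. We begin with three lemmas.

**Lemma 1** *For a Slater system, the linearized constraints are consistent at every point. At every infeasible point $x$, MFCQ holds for $\mathrm{NFP}(V(x))$ and $x$ is not a KT point of this problem.*

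**Proof** Let $s=z-x$. By convexity $\ell_i(s)\le c_i(z)<0$ for all $i$. Hence $a_i^Ts<0$ for every violated or active constraint. *q.e.d.*

To contradict the conclusion of the convergence theorem on a Slater system, it is therefore enough to keep the iterates away from the feasible set. The next lemma controls the direction and length of a trial step. Part (ii) is the usual Fejér argument for projection methods.

**Lemma 2** *Let $B$ be positive definite with condition number at most $\chi$, and let $d$ be a trial step obtained with any removal rule. There are multipliers $\lambda_i\ge0$, with $\lambda_i=0$ if $\ell_i(d)<0$, and a vector $\nu$ in the normal cone of the trust region at $d$, such that*
$$Bd+\nu=v,\qquad\text{where } v=-\sum_i\lambda_ia_i . \tag{3.1}$$
*Moreover*

*(i) $v^Td\ge\|v\|_2\|d\|_2/\max(\chi,\sqrt n)$, and $v\neq0$ if $d\ne0$;*

*(ii) if $\ell_i(s)\le0$ for every $i$ such that $\ell_i(d)\ge0$, then $\|d\|_\infty\le\sqrt\chi\,\|s\|_2$.*

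**Proof** Equation (3.1) is the KT condition for $QP(x,\rho,J_+)$, with $\lambda_i=1$ for $i\in J_+$. Part (i) follows from
$$v^Td=d^TBd+\rho\|\nu\|_1\ge\|d\|_2\big(\|Bd\|_2/\chi+\|\nu\|_2/\sqrt n\big).$$
Part (ii) is trivial if $\|s\|_\infty>\rho$. Otherwise $\nu^T(d-s)\ge0$, and $\lambda_ia_i^T(d-s)=\lambda_i(\ell_i(d)-\ell_i(s))\ge0$ for all $i$. Then (3.1) gives $d^TB(d-s)\le0$, whence $d^TBd\le s^TBs$. *q.e.d.*

Taking $s=z-x$ in (ii) shows that, on a Slater system, bounded iterates have bounded trial points. So the Standard Assumptions hold in all the examples below whenever the $B^{(k)}$ are bounded.

We say that the algorithm *jams* if either its iterates converge to an infeasible point or some inner iteration never terminates. The next lemma shows how a filter entry with $h=0$ brings this about.

**Lemma 3** *Suppose that the first iteration on a Slater system is h-type, and gives $x^{(2)}=y$, $J_2=J\ne\emptyset$ and $h^{(2)}=0$. Given a norm, a vector $w$ and constants $\theta,\delta>0$, let*
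$$T=\{x\mid \theta\|x-y\|\le w^T(x-y)\le\delta\}.$$
*Assume that*

*(a) $c_i>0$ on $T$ for $i\in J$, and $h_J(x)=0$ implies $w^T(x-y)\le\delta$.*

*Assume also that every nonzero trial step $d$, computed on an iteration $k\ge2$ with $x\in T$, $J_k=J$ and $h_J(x)=0$, satisfies*

*(b) $f_J(x+d)+\gamma h_J(x+d)>f^{(1)}$;*

*(c) $c_i(x+d)>\ell_i(d)$ for all $i\in J^\perp$;*

*(d) $w^Td\ge\theta\|d\|$ if $\ell_i(d)<0$ for all $i\in J^\perp$.*

*Then $x^{(k)}\in T$, $J_k=J$ and $h^{(k)}=0$ for all $k\ge2$, and the algorithm jams. An inner iteration can fail to terminate only at an iterate where some $c_i$ is exactly zero.*

**Proof** The three properties hold for $k=2$; suppose that they hold for $k$. The subproblems are compatible because $h^{(k)}=0$. A zero trial step would have $J_+=J$ and would make $x$ a KT point, which Lemma 1 excludes.

The filter contains $(0,f^{(1)})$ or a pair that dominates it. By (b) and (2.1), an accepted step must have $h_J(x+d)=0$. Then (c) gives $\ell_i(d)<0$ for $i\in J^\perp$, and (d) gives $w^Td\ge\theta\|d\|$. By the triangle inequality and (a), $x+d\in T$ and $J_{k+1}=J$. This completes the induction, and summation gives $\sum_{k\ge2}\|d^{(k)}\|\le\delta/\theta$. Since $T$ is closed and contains no feasible point, the algorithm jams.

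Finally, suppose that no $c_i(x)$ is zero. For small $\rho$ we have $J_+=J_\oplus=J$ and $h=0$. Both $\Delta q$ and $\Delta f$ then equal $\rho\|\sum_{i\in J}a_i\|_1+O(\rho^2)$, and the sum is nonzero by the proof of Lemma 1. So the step is accepted. *q.e.d.*

Our first example asks for a point in four balls in $\mathbb R^3$:
$$\begin{aligned}
c_1(x)&=x^Tx-20x_1+80x_2-160x_3+401,\\
c_2(x)&=(x^Tx-960x_1-960x_2+800)/40000,\\
c_3(x)&=x^Tx+60x_1-200x_2-3599,\\
c_4(x)&=x^Tx+300x_1-1 .
\end{aligned}\tag{3.2}$$
At $z=(-10,30,40)$ we have $c=(-799,-0.395,-7599,-401)$, so this is a Slater system.

**Theorem 1** *Apply the algorithm to (3.2) from $x^{(1)}=(-20,-20,0)$, with $B^{(1)}=\nabla^2(c_1+c_2+c_3)$ and a first radius of at least 51. For $k\ge2$ let the radii be arbitrary and let*
$$B^{(k)}=b_k(I+E_k),\qquad b_k>0,\quad \|E_k\|_\infty\le0.01 . \tag{3.3}$$
*Then the algorithm jams. This remains true if $x^{(1)}$ is moved slightly, and if each $c_i$ is changed by a $C^2$ function whose value and gradient at the origin, and whose Hessian throughout $\mathbb R^3$, are sufficiently small.*

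Condition (3.3) covers the exact Hessian of the Lagrangian with any nonnegative multiplier estimates, for the perturbed problems too. After a rescaling of $x$, the condition on the first radius follows from $\rho\ge\rho_{\min}$.

**Proof** At $x^{(1)}$ we have $c_1=c_2=c_3=1$ and $c_4<0$, so $J_1=\{1,2,3\}$ and $f^{(1)}=3$. The first QP objective is $(c_1+c_2+c_3)(x^{(1)}+d)$. Its unconstrained minimizer is given by
$$x^{(1)}+d=\big(80000z+(480,480,0)\big)/80001 .$$
This point is within $0.01$ of $z$, so $\|d\|_\infty<51$ and all the $c_i$ are negative there. By convexity all the $\ell_i(d)$ are negative. Thus $d$ solves the first QP, and the loop removes all three indices.

The second QP minimizes a multiple of $d^Td$ subject to all the linearized constraints. At $d=(20,20,0)$ we have $\ell=(-399,0,-4399,-801)$, and $a_2$ is a negative multiple of $d$, so this is the solution. It has $\Delta q<3-1600$. The trial point is the origin, where $c=(401,0.02,-3599,-1)$, so $h=0$. The step is accepted as h-type, with $J_2=\{1,2\}$.

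Both QP solutions are nondegenerate. Under small perturbations the first iteration therefore has the same form, with $f^{(1)}<3.5$ and with $y=x^{(2)}$ satisfying $\|y\|_\infty<0.004$. The following facts hold for (3.2) and survive small perturbations.

* If $\|x\|_\infty\le0.1$, then $c_1>370$, $c_2>0$, $\|a_1\|_2<181$ and $\|a_1\|_1<261$. Also the first component of $-a_i$ exceeds $0.123\|a_i\|_\infty$ for $i=1,2$.
* If $c_4(x)\le0$, then $x_1<0.005$.
* The functions $c_2,c_3,c_4$ are negative at $\hat x=(0,0.9,0)$.
* Every $c_i$ is strictly convex, and $c_1(x+d)\ge\ell_1(d)+0.9\|d\|_2^2$.

We apply Lemma 3 with the $\infty$-norm, $w=(1,0,0)$, $\theta=1/9$ and $\delta=0.01$. Then $\|x\|_\infty<0.1$ on $T$, so (a) and (c) are immediate.

For (b), suppose first that $\ell_1(d)<0$. Lemma 2(ii), with $s=\hat x-x$ and $\chi=1.01/0.99$, gives $\|d\|_\infty<1.03$. Then $\ell_1(d)>370-261\times1.03>0$, a contradiction. Hence $\ell_1(d)\ge0$, and
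$$c_1(x+d)\ge\max\big(0.9\|d\|_2^2,\ 370-181\|d\|_2\big)\ge3.6>f^{(1)},$$
as is seen by separating the cases $\|d\|_2\ge2$ and $\|d\|_2<2$.

For (d), we have $\lambda_3=\lambda_4=0$ in (3.1), so $v_1\ge0.123\|v\|_\infty$. Put $v'=v/b_k-E_kd$. Then (3.1) says that $d$ is the projection of $v'$ onto the trust region, obtained by truncating each component to $[-\rho,\rho]$. In particular $\|E_kd\|_\infty\le0.01\|v'\|_\infty$, and so
$$v_1'\ge(0.123\times0.99-0.01)\|v'\|_\infty\ge\tfrac19\|v'\|_\infty .$$
Hence $d_1=\min(\rho,v'_1)\ge\frac19\min(\rho,\|v'\|_\infty)=\frac19\|d\|_\infty$. *q.e.d.*

The next theorem shows that there is nothing special about the first step in this example.

**Theorem 2** *Let $n\ge3$, and let $L_1,\dots,L_m$ be affine functions that are positive at the origin and are all negative at some point. Let $y\ne0$ and $\chi\ge1$. There is a Slater system $c_1,\dots,c_{m+1}$ with the following properties.*

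*(i) Near the origin $c_i=L_i$ for $i\le m$, and $c_{m+1}$ is a negative constant.*

*(ii) If $x^{(1)}=0$ and the first iteration produces the trial step $y$ with $\Delta q\le0$, then the algorithm jams. This holds for any removal rule, any later radii, and any positive definite matrices $B^{(k)}$, $k\ge2$, with condition number at most $\chi$.*

**Proof** The set on which all the $L_i$ are negative is open, so it contains a point $z$ that is not a multiple of $y$. Choose a unit vector $e$ orthogonal to $y$ and $z$, and a vector $r$ with $r^T(0-y)=r^T(z-y)=-1$. Let $\theta=1/(2\max(\chi,\sqrt n))$, and choose $\omega>0$ so that $\xi=\omega(\|r\|_2+1)\le\theta/3$. Put $w=e+\omega r$ and
$$g(x)=(\omega r-e)^T(x-y),\qquad b(x)=w^T(x-y)+\eta\|x-y\|_2^2 .$$
At $0$ and $z$ we have $g=-\omega$, and we take $\eta>0$ so small that $b<-\omega/2$ at these two points. Choose $R>0$ so that $g,b\ge-\omega/4$ on the ball $U$ with centre $y$ and radius $2R$, and let $\delta=\theta R/2$. With $\psi(t)=((t+\omega/2)^+)^3$, define
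$$c_i=L_i+K\psi(g)\quad(i\le m),\qquad c_{m+1}=K\big(\psi(b)-\psi(\delta)\big).$$
Since $\psi$ is convex, nondecreasing and $C^2$, this is a Slater system satisfying (i), for any $K>0$.

Take $K$ so large that, on $U$ and for $i\le m$, we have $c_i>f^{(1)}=\sum_jL_j(0)$ and the vector $-a_i/(K\psi'(g))$ is within $\xi$ of $e$. Because $c_{m+1}(y)<0$, the step $y$ has $h=0$ and is accepted as h-type, with $J_2=\{1,\dots,m\}$. We apply Lemma 3 with the 2-norm.

The set $T$ lies within $R/2$ of $y$, and $c_{m+1}(x)\le0$ implies $w^T(x-y)\le b(x)\le\delta$. This proves (a). For $x\in T$, convexity of $\psi$ gives
$$c_{m+1}(x+d)\ge\ell_{m+1}(d)+K\psi'(-\omega/4)\,\eta\|d\|_2^2, \tag{3.4}$$
which proves (c).

If $\ell_{m+1}(d)<0$, the vector $v$ in (3.1) is a positive multiple of a vector $\bar e$ with $\|\bar e-e\|_2\le\xi$. By Lemma 2(i),
$$w^Td\ge\bar e^Td-2\xi\|d\|_2\ge\big(2\theta(1-\xi)-2\xi\big)\|d\|_2\ge\theta\|d\|_2 ,$$
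which proves (d).

It remains to prove (b). If $\|d\|_2\le R$, then $x+d\in U$ and $f>f^{(1)}$. Suppose that $\|d\|_2>R$. If $\ell_{m+1}(d)=0$, then (3.4) gives $h\ge K\psi'(-\omega/4)\eta R^2$. If $\ell_{m+1}(d)<0$, then (d) and $w^T(x-y)\ge0$ give $b(x+d)\ge\theta R=2\delta$, so that $h\ge K(\psi(2\delta)-\psi(\delta))$. In both cases $\gamma h>f^{(1)}$ if $K$ is large enough. *q.e.d.*

Thus a removal rule can be disqualified by a calculation with linear functions alone. One such calculation disposes of all memoryless rules.

**Corollary 1** *For any $\chi\ge1$ there is a Slater system of five inequalities in three variables with the following property. Let $x^{(1)}=0$, let the first radius be 1, let $B^{(1)}$ be positive semi-definite with $\|B^{(1)}\|_\infty<1$, and let the later matrices be as in Theorem 2. Then, for every memoryless rule, the algorithm jams either on this system or on the one obtained by interchanging its first two constraints.*

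The choice $B^{(k)}=\frac12I$ for all $k$ is included. Any other given first radius is accommodated by rescaling $x$.

**Proof** Let
$$\begin{aligned}L_1&=1-20x_1-20x_2, & L_2&=1-40x_2,\\ L_3&=4-8x_1+2x_2, & L_4&=42+19x_1+59x_2-x_3 .\end{aligned}$$
These functions are negative at $(1,1,200)$, and $f^{(1)}=48$. Take the system that Theorem 2 provides for $y=(\frac{81}{160},\frac1{40},1)$.

Since $\|B^{(1)}d\|_\infty<1$ in the trust region, each objective below is strictly monotone in each variable, in the same direction as its linear part. The unique QP solutions can therefore be read off.

| $J$ | $\sum_{i\in J}L_i(d)$ | $d$ | $(L_1,L_2,L_3,L_4)(d)$ |
|---|---|---|---|
| $\{1,2,3,4\}$ | $48-9d_1+d_2-d_3$ | $(1,-1,1)$ | $(1,\ 41,\ -6,\ 1)$ |
| $\{1,2,4\}$ | $44-d_1-d_2-d_3$ | $(1,1,1)$ | $(-39,\ -39,\ -2,\ 119)$ |
| $\{1,4\}$ | $43-d_1+39d_2-d_3$ | $(1,\frac1{40},1)$ | $(-19.5,\ 0,\ -3.95,\ 61.475)$ |
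| $\{4\}$ | $42+19d_1+59d_2-d_3$ | $y$ | $(-9.625,\ 0,\ 0,\ 52.09375)$ |

On the first pass every rule must remove index 3. On the second pass $L_1$ and $L_2$ agree both at $0$ and at $d$, so a memoryless rule receives the same data for the two orderings of the constraints. For at least one ordering it therefore removes the function $L_2$. If it does not remove $L_1$ at the same time, the third row forces it to do so on the next pass. The loop ends with $d=y$ and $\Delta q<48-52<0$, and Theorem 2 applies. *q.e.d.*

The same proof shows that a randomized memoryless rule jams with probability at least $\frac12$ on one of the two systems.

So far the damage has been done by an h-type step. Our main theorem shows that the algorithm can also fail when there is no such step, and that it can do so from most starting points.

**Theorem 3** *For any $\epsilon>0$ and $\rho_{\min}>0$ there are a Slater system of two inequalities in two variables, a square $X$ containing a strictly feasible point, and a set $Y\subset X$ with at least $1-\epsilon$ times the area of $X$, such that the following holds. Let $x^{(1)}\in Y$, let $B^{(k)}=\nabla^2(c_1+c_2)(x^{(k)})$, and let the initial radii be any numbers not less than $\rho_{\min}$. Then*

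*(A) every iterate lies in $X$, with $J_k=\{1,2\}$ and $h^{(k)}=0$, and the $B^{(k)}$ are bounded and uniformly positive definite;*

*(B) on every iteration the trust region is inactive and the first trial step is accepted, with $\Delta f\ge\Delta q>0$ and with a strict decrease in both $c_1$ and $c_2$;*

*(C) the iterates have exactly two accumulation points, and both are infeasible.*

**Proof** We first work on a rectangle and ignore the trust region. For $\Lambda\ge4$ let
$$\begin{aligned}X&=[-\Lambda^2,\Lambda^2]\times[-2,\Lambda],\\ Y&=\{x\in X\mid |x_1|\ge3\Lambda+1,\ x_2>0\},\\ Z&=\{x\in X\mid |x_1|=1+x_2,\ x_2>0\}.\end{aligned}$$
Fix $\Lambda$ so large that $Y$ has the required share of the area. We use three convex $C^2$ functions of one variable.

* Let $\zeta(t)=|t|+\frac43((\frac12-|t|)^+)^3$. It equals $|t|$ for $|t|\ge\frac12$, and $\zeta(0)=\frac16$.
* Let $\phi(t)=t^2+2t-4$ for $t\ge0$ and $\phi(t)=2e^t-6$ for $t\le0$. It is increasing.
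* Let $P(0)=P'(0)=0$ and $P''=\alpha$, where $\alpha$ is even and continuous with $0\le\alpha\le1$. We take $\alpha(t)=(|t|-1)/(3|t|+1)$ for $1\le|t|\le\Lambda+1$, and $\alpha(t)=0$ for $|t|\le1$ and for $|t|\ge\Lambda+2$.

With $H(x)=P(x_1)+\frac12x_2^2$ and $K\ge1$, define
$$c_2(x)=\zeta(x_1)+x_2+1,\qquad c_1(x)=K\phi(c_2(x))+H(x)-2 . \tag{3.5}$$
These functions are convex, negative at $(0,-\frac32)$, and greater than 2 on $Y\cup Z$.

We analyse one iteration from $x\in Y\cup Z$ with $J_k=\{1,2\}$. By symmetry we may assume that $x_1>0$. All $O(\cdot)$ terms below are uniform in $x$ as $K\to\infty$. Write $N=c_2(x)$, $a=a_2=(1,1)^T$ and $r=\nabla H(x)$, and abbreviate $\alpha(x_1)$ to $\alpha$. Then
$$a_1=2K(N+1)a+r,\qquad B=2Kaa^T+\mathrm{diag}(\alpha,1).$$
Thus $B\succeq2aa^T+\mathrm{diag}(0,1)\succ0$. Put $\omega=\alpha/(1+\alpha)$ and $s=(1-\omega,\omega)^T$, so that
$$a^Ts=1,\qquad Bs=(2K+\omega)a .$$
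The choice of $\alpha$ gives
$$N\omega=0\ \text{ on } Y,\qquad N\omega=\tfrac12x_2\ \text{ on } Z. \tag{3.6}$$

*The first pass.* The solution is
$$\bar d=-B^{-1}(a_1+a_2)=-\frac{2K(N+1)+1}{2K+\omega}\,s-B^{-1}r ,$$
which is $O(1)$. Since $a^TB^{-1}r=s^Tr/(2K+\omega)$, we have $a^T\bar d=-(N+1)+O(1/K)$. Hence
$$\ell_2(\bar d)=-1+O(1/K),\qquad \ell_1(\bar d)=-K(N^2+2N+6)+O(1).$$
For large $K$ both indices are removed.

*The second pass.* The minimizer of $\frac12d^TBd$ subject to $\ell_2(d)\le0$ is $d=-Ns$. It has $\ell_1(d)=-K(N^2+4)+O(1)<0$, so it is the trial step. The point $x'=x+d$ satisfies $x_1'+x_2'+1=0$. By (3.6), $x_2'=x_2$ if $x\in Y$ and $x_2'=\frac12x_2$ if $x\in Z$. In both cases $x'\in Z$, so $J_\oplus=\{1,2\}$ and $h=0$.

*The reductions.* Put $\eta=N-2$ and $\eta'=c_2(x')-2=2x_2'$. On $Z$ we have $\eta=2x_2$, and on $Y$ we have $\eta\ge3\Lambda+x_2\ge4x_2$. Hence
$$\eta\ge2\eta'>0,\qquad N\omega\le\eta/4 .$$
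Also $H(x')\le H(x)$, so both $c_1$ and $c_2$ decrease strictly. Now $f^{(k)}=K\phi(N)+\eta+H(x)$ and $\frac12d^TBd=N^2(K+\frac12\omega)$. Therefore
$$\Delta q=(2K+1)\eta+H(x)-\tfrac12\omega N^2\ge\big(2K+1-\tfrac18N\big)\eta .$$
Next, $N^2-\phi(2+\eta')\ge(2+2\eta')^2-(4+6\eta'+\eta'^2)\ge2\eta'$, and $H(x')\le (x_2')^2\le\frac12\Lambda\eta'$. Therefore
$$\Delta f-\Delta q=N^2(K+\tfrac12\omega)-K\phi(2+\eta')-\eta'-H(x')\ge\big(2K-1-\tfrac12\Lambda\big)\eta' .$$
Since $N$ is bounded on $X$, both lower bounds are positive for large $K$. We fix $K$ large enough for all these requirements, and the step is accepted.

By induction, if $x^{(1)}\in Y$ then for $k\ge2$
$$x^{(k)}=\big(\pm(1+t_k),\,t_k\big),\qquad t_k=2^{2-k}x_2^{(1)},$$
with alternating signs. The accumulation points are $(\pm1,0)$, where $c_2=2$.

Finally, these calculations are invariant under linear changes of variable, because the Hessians are exact, and the vectors $\bar d$ and $d$ are uniformly bounded. We rescale the two coordinates so that $X$ becomes a square, small enough that all these vectors have $\infty$-norm less than $\rho_{\min}$. The trust region is then inactive. *q.e.d.*

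## 4 A Conforming Loop with a Ratio Test

We now show that Corollary 1 depends on the absence of memory. The *ratio test loop* maintains a feasible point $p$ of the current subproblem. Initially $p$ is a feasible point $p_0$ of $QP(x,\rho,J_k)$ of least $\infty$-norm, so $p_0=0$ if $h^{(k)}=0$.

On a pass with $S\ne\emptyset$, let $t$ be the least number in $[0,1]$ such that $p'=p+t(d-p)$ satisfies $\ell_i(p')\le0$ for some $i\in S$. One such index is removed, and $p$ is replaced by $p'$, which is feasible in the new subproblem. On the last pass we put $t=1$ and $p'=d$.

Progress is measured by
$$\Phi(p)=\tfrac12p^TBp+\sum_{i\in J_k}\ell_i(p)^+ .$$
We have $\Phi(0)=f^{(k)}$, and $\Delta q=f^{(k)}-\Phi(d)$ on exit.

**Lemma 4** *If $B$ is positive semi-definite, then on every pass of the ratio test loop*
$$\Phi(p')\le(1-t)\Phi(p)+t\,q_J(d)\le\Phi(p).$$

**Proof** At feasible points of $QP(x,\rho,J)$ we have $\Phi=q_J+\sum_{i\in J}(-\ell_i)^+$. In particular $q_J(d)\le q_J(p)\le\Phi(p)$, which gives the second inequality. The first is trivial if $t=0$.

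If $t>0$, then $\ell_i(p')\ge0$ for all $i\in S$. For $i\in J\setminus S$ we have $\ell_i(d)\ge0$. In either case $(-\ell_i(p'))^+\le(1-t)(-\ell_i(p))^+$, and the result follows by convexity of $q_J$. *q.e.d.*

In the next theorem the $c_i$ need not be convex. Equations may be present as pairs of inequalities, in which case MFCQ treats each active pair as one equality constraint, as in [3].

**Theorem 4** *Let the Standard Assumptions hold, let the $B^{(k)}$ be positive semi-definite, let the radii be at most $\rho_{\max}$, and let the ratio test loop be used. Then*

*(i) no pair with $h=0$ enters the filter;*

*(ii) the Supplementary Assumption holds, after a possible reduction of $\varepsilon$ and of the neighbourhood of $x^\circ$.*

**Proof** (i) If $h^{(k)}=0$, the subproblem is compatible and $p_0=0$. The first pass has $t>0$, because $\ell_i(0)>0$ for $i\in J_k$. Unless the algorithm stops, it also has $q_{J_k}(d)<f^{(k)}$. Lemma 4 gives $\Delta q>0$.

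(ii) Write $V^\circ=V(x^\circ)$ and $g=\sum_{i\in V^\circ}\nabla c_i(x^\circ)$. Since MFCQ holds and $x^\circ$ is not a KT point, there is a direction $s^\circ$ with $g^Ts^\circ<0$ that is tangent to the active equations and strictly decreases the other active constraints. Scale it so that $\|s^\circ\|_\infty<\kappa$, so that $g^Ts^\circ+M\|s^\circ\|_2^2<0$, and so that it strictly satisfies the linearizations of the inactive constraints.

The gradients of the active equations are independent. For $x$ near $x^\circ$, a correction to $s^\circ$ that tends to zero as $x\to x^\circ$ therefore gives a vector $s$ with $\ell_i(s)\le0$ for all $i\notin V^\circ$. This $s$ is feasible in $QP(x,\rho,J)$ whenever $V^\circ\subset J\subset J_k$ and $\rho\ge\kappa$. Hence there is a constant $\eta>0$ such that, near $x^\circ$, the solutions of all these subproblems satisfy
$$q_J(d)\le f^{(k)}-\eta . \tag{4.1}$$
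The same construction with arbitrarily small multiples of $s^\circ$ shows that $p_0\to0$ as $x\to x^\circ$, and so $\Phi(p_0)-f^{(k)}\to0$.

Choose $r\in(0,\rho_{\max}]$ so that, near $x^\circ$, we have $\ell_i(p)>0$ whenever $i\in V^\circ$ and $\|p\|_\infty\le2r$. Shrink the neighbourhood so that $\|p_0\|_\infty\le r$ and $|\Phi(p_0)-f^{(k)}|\le\eta r/(2\rho_{\max})$.

Consider the passes up to and including the first that removes an index of $V^\circ$, or all the passes if there is none. Let $\pi$ be the product of their factors $1-t$, and let $p$ be the resulting point. By Lemma 4 and (4.1),
$$\Phi(p)\le\pi\Phi(p_0)+(1-\pi)(f^{(k)}-\eta),\qquad \|p\|_\infty\le r+(1-\pi)\rho_{\max}.$$
Either $\pi=0$ or $\|p\|_\infty>2r$, so $1-\pi\ge r/\rho_{\max}$. Later passes do not increase $\Phi$. Thus $\Delta q\ge\eta r/(2\rho_{\max})$, which gives (2.2) for $\kappa\le\rho\le\rho_{\max}$ if $\varepsilon$ is small enough. *q.e.d.*

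The loop of [3] coincides with the ratio test loop whenever no set $S$ has more than one element. This is always so if $m=1$, so Theorem 3 uses the fewest constraints with which the assumption can fail in the setting of Theorem 4. The same observation locates the failure in Theorem 1.

**Corollary 2** *In Theorem 1, take the unperturbed system, bounded radii, and $B^{(k)}=\nabla^2(c_1+c_2)$ for $k\ge2$. Then there is an $\varepsilon>0$ such that (2.2) holds for every trial step after the first.*

**Proof** The point $(-1,3,5)$ is feasible in (3.2). For $k\ge2$, the vector $s=(-1,3,5)-x^{(k)}$ therefore satisfies all the linearized constraints, and $\|s\|_2<6.1$. If the first pass removes both indices, then Lemma 2(ii) gives $\frac12d^TBd<113$, so $\Delta q>370-113$.

Otherwise no set $S$ has more than one element, and Lemma 4 applies with $p_0=0$. On the first pass $t\ge\min(1,r/\rho)$ for some constant $r>0$, because $c_1$ and $c_2$ are positive on the compact set $T$. Also $q_{J_k}(s)<38$, so comparison with the feasible point $\min(1,\rho/6.1)s$ shows that this pass reduces $q_{J_k}$ by at least $300\min(1,\rho/6.1)$. Hence
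$$\Delta q\ge300\min(1,r/\rho)\min(1,\rho/6.1).$$
As the radii are bounded, (2.2) follows in both cases. *q.e.d.*

## 5 Discussion

The results exclude three natural improvements of the convergence theorem in [3].

The first would be to require (2.2) only for large $k$, or only near accumulation points, which is where the proof in [3] invokes it. Corollary 2 shows that this is not enough. That proof also needs the least value of $h$ in the filter to be positive, and one early step can destroy this property permanently.

The second would be to keep the algorithm and replace the assumption by the weaker requirement that $\Delta q>0$ when $h^{(k)}=0$, or to enforce this requirement by rejecting steps. Theorems 1 and 2 do rely on the fact that $0\le\beta\cdot0$ in (2.1), and the need for care when this test holds trivially is noted in [6]. Theorem 3 does not rely on it. There the predicted reductions are positive but tend to zero, while the lengths of the steps do not.

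The third would be to remove one index on each pass, chosen from the current values. Corollary 1 shows that, with the acceptance tests of [3], no such choice works. The corollary does not apply to rules that inspect the gradients or retain information between passes. Nor does it apply to the two alternatives outlined in Section 4 of [3], which use reverse inequalities or an $l_1$ subproblem. Our examples show that some such change is needed for a convergence guarantee. The ratio test is an inexpensive one, since it keeps the standard form of the QPs and needs at most $|J_k|+1$ of them, together with one linear program for $p_0$ when $h^{(k)}>0$.

Finally, the examples concern the prototype algorithm and not any particular code, and they make essential use of inequalities. For an equation written as a pair of inequalities, the satisfied member of the pair prevents the linearization of the violated member from becoming negative. The overshoot that drives all of our constructions cannot then occur.
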